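# Identification in the Limit of $k,l$-Substitutable Context-Free Languages from an Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshinaka (2008) proved that $k,l$-substitutable context-free languages are polynomial-time identifiable in the limit from positive data. Later analyses give his algorithm characteristic sets of order $|\Sigma|^{2(k+l)}\|G\|$ strings for a target grammar $G$. We show that the exponent $2(k+l)$ is essentially unavoidable for that algorithm, and present a new polynomial-time algorithm that needs at most $2(k+l+1)^3|\Sigma|^{k+l}\|G\|$ strings. No algorithm can improve on this by more than a factor polynomial in $k+l$. For fixed $k$, $l$ and $\Sigma$, the total length of our examples is optimal as well. The algorithm also learns the larger classes obtained by typing substrings in a finite semigroup, and we determine which semigroups allow data polynomial in the size and thickness of the grammar.

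## 1 Introduction

Substitutability is one of the few known principles by which non-regular languages can be learned efficiently from positive data. Clark and Eyraud [3] gave the first algorithm based on it. Yoshinaka [12] extended their class to a hierarchy modelled on Angluin's reversible languages [1]. A language $L$ is $k,l$-substitutable when

$$x_1vy_1uz_1,\ x_1vy_2uz_1,\ x_2vy_1uz_2\in L \quad\text{implies}\quad x_2vy_2uz_2\in L \tag{1}$$

for $|v|=k$ and $|u|=l$. His algorithm $k,l$-SGL runs in polynomial time and has characteristic sets of cardinality polynomial in the size $\|G\|$ of the target grammar. The degree of the polynomial he obtains is quadratic in $k+l$.

Later work placed this result in wider frameworks. Yoshinaka [13] treats it by many-sorted signatures. Kuriyama [7] types substrings in a finite semigroup. He bounds the length of the examples by a polynomial in the size and thickness of the grammar when the typing combines a bounded prefix and suffix with a group value, and he shows that this fails for the two-element semilattice. In both frameworks $k,l$-substitutability is handled by splitting each nonterminal according to the first $k$ and last $l$ letters of its yield. A binary rule then has about $|\Sigma|^{2(k+l)}$ copies, which leads to order $|\Sigma|^{2(k+l)}\|G\|$ examples. Related bounds concern the locally substitutable languages [4] and particular finite languages under a fixed learner [8]. On the other side, it is observed in [12] that every learner must see all the strings of length at most $k+l$.

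This paper determines the amount of data that is needed. We give a polynomial-time algorithm with characteristic sets of at most

$$2(k+l+1)^3\,|\Sigma|^{k+l}\,\|G\|$$

strings, and we prove that every algorithm needs $|\Sigma|^{k+l}\|G\|/(24(k+l+1))$ strings in the worst case. The improvement cannot come from a better analysis of $k,l$-SGL. For fixed $k$ and $l$ we exhibit languages on which $k,l$-SGL requires $|\Sigma|^{2(k+l)-o(1)}$ examples, while ours requires $O(|\Sigma|^{k+l+1})$. The difference is that our hypotheses can perform two substitutions whose surrounding strings $v$ and $u$ overlap.

We carry out the proof with an arbitrary semigroup typing added. This also closes the gap between Kuriyama's positive and negative results: a finite semigroup guarantees polynomial data if and only if it is locally a group.

## 2 Definitions

Our notation is mostly that of [12]. The alphabet is $\Sigma$, its cardinality is $\sigma$, and $\lambda$ is the empty string. We write $\mathrm{pre}_l(w)$ and $\mathrm{suf}_k(w)$ for the prefix of length $l$ and the suffix of length $k$ of $w$, and $w^R$ for its reversal. A *factor* of a language is a substring of one of its elements. Strings are ordered first by length and then lexicographically. A finite language $K$ has cardinality $|K|$ and size $\|K\|=\sum_{w\in K}|w|$. Throughout, $k,l\ge0$ and

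$$d=k+l+1 .$$

A context-free grammar (CFG) $G=\langle\Sigma,V,P,S\rangle$ has no empty right-hand sides. The set of terminal strings derived from $A$ is $\mathcal L(G,A)$, and $\mathcal L(G)=\mathcal L(G,S)$. Target grammars are *reduced*: every nonterminal occurs in a derivation of a terminal string from $S$. The *size* and the *thickness* [11] of such a grammar are

$$\|G\|=\sum_{A\to\beta\in P}|A\beta|,\qquad \tau_G=\max_{A\in V}\ \min\{\,|w| \mid w\in\mathcal L(G,A)\,\}.$$

A learner *identifies $L$ in the limit from positive data* [5] if, on every enumeration of $L$ with repetitions allowed, its hypotheses are eventually one fixed grammar for $L$. We measure data in the manner of de la Higuera [6].

**Definition 1.** Let $\mathcal A$ map finite languages to CFGs. A finite set $C\subseteq L$ is a *characteristic set* of $L$ for $\mathcal A$ if $\mathcal L(\mathcal A(K))=L$ for every finite $K$ with $C\subseteq K\subseteq L$.

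As in [7, 12], the learner calls such a map whenever a new example contradicts its hypothesis, and characteristic sets refer to that map. Our lower bounds for arbitrary algorithms rest on a standard observation.

**Lemma 1.** *Let $w\in L$. If both $L$ and $L-\{w\}$ have characteristic sets for $\mathcal A$, then every characteristic set of $L$ contains $w$.*

*Proof.* Otherwise the union of the two characteristic sets is a subset of $L-\{w\}$ on which $\mathcal A$ must produce both languages. □

## 3 $k,l$-Substitutable Languages and Typings

A *typing* is a homomorphism $h:\Sigma^+\to T$ into a finite semigroup, given by its multiplication table. We call $h(y)$ the *type* of $y$. The typing is *trivial* if $|T|=1$.

**Definition 2.** A language $L$ is *$k,l$-substitutable* [12] if (1) holds whenever $v\in\Sigma^k$, $u\in\Sigma^l$ and $vy_1u,vy_2u\ne\lambda$. It is *$k,l,h$-substitutable* if (1) holds whenever $v\in\Sigma^k$, $u\in\Sigma^l$, $y_1,y_2\neq\lambda$ and $h(y_1)=h(y_2)$. Context-free languages with these properties are called $k,l$-SCFLs and $k,l,h$-SCFLs.

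A $0,0$-substitutable language is $k,l$-substitutable, and a $k,l$-substitutable language is $k,l,h$-substitutable for every $h$. A reader interested only in $k,l$-SCFLs may therefore take $h$ trivial throughout. For $k=l=0$, the typed condition is Kuriyama's [7].

A finite semigroup $T$ is *locally a group* if $eTe$ is a group for every idempotent $e$. It is *locally trivial* if always $eTe=\{e\}$. The polynomial bound of [7] for general CFGs covers homomorphic images of subsemigroups of a product of a locally trivial semigroup and a group. In all of these, a product of two idempotents is idempotent, and this can fail in a semigroup that is locally a group. For instance, let $h(y)$ record the first letter of $y$, its last letter, and the parity of the number of occurrences of $ab$. Each $eTe$ is a group of order two, and $h(a)$ and $h(b)$ are idempotent, but $h(ab)\ne h(abab)$.

Let us call a language *$k,l$-independent* if all its subsets are $k,l$-substitutable. Small grammars can generate large independent languages.

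**Proposition 1.** *Let $\sigma\ge2$.*

*(a) For every $n\ge24d\sigma$, there is a finite $k,l$-independent language with more than $\sigma^{k+l}n/(24d)$ elements that has a grammar of size at most $n$.*

*(b) For all powers of two $n,t$ with $32\le n\le t\le2^n$, there is a finite $k,l$-independent language of size greater than $n^2t$ that has a grammar of size $O(n)$ and thickness $t$.*

*Proof.* (a) Assume $0,1\in\Sigma$. For $j\ge1$ put $r=2^j$, $\rho=2(d+j)$ and $\mu=10^\rho1$. Define

$$L_j=\{\,p\,c\,p^R\;a\,\mu\,c\,a\;q^R\,c\,q \mid p\in\Sigma^k,\ q\in\Sigma^l,\ a\in\Sigma,\ c\in\{0,1\}^j\,\}.$$

This language has $r\sigma^{k+l+1}$ elements, all of the same length. Each contains $\mu$ exactly once, because the parts on either side of $\mu$ are shorter than $\rho$.

Let $w_1,w_2,w_3\in L_j$ be the three premises of (1), with $y_1\ne y_2$. Then $w_1$ and $w_2$ have the same $p$ and $q$, and every position where they differ lies in $y_1$. If they differ in $c$, then $y_1$ meets the first and the last copy of $c$. Otherwise they differ in $a$, and $y_1$ contains both copies of $a$. In either case $vy_1u$ contains the block $p^Ra\mu caq^R$ of $w_1$.

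This block thus occurs in $w_3$, and $\mu$ fixes its position. Hence $w_3=w_1$, $x_2=x_1$ and $z_2=z_1$. The conclusion of (1) is then $w_2$ itself, so every subset of $L_j$ satisfies (1).

To generate $L_j$, take a nonterminal $C_c$ for every nonempty binary string $c$ of length at most $j$, with rules $C_b\to b$ and $C_{cb}\to C_cb$ for $b\in\{0,1\}$. Add $E\to\mu$. For $c\in\{0,1\}^j$, $a\in\Sigma$ and $1\le i\le\max\{k,l\}$, add

$$S\to D_{c,k}M_cD_{c,l},\qquad M_c\to aEC_ca,\qquad D_{c,i}\to aD_{c,i-1}a,$$

where $D_{c,0}=C_c$. The size is at most $6r+(\rho+3)+r(5\sigma d+4)\le12r\sigma d$. Choose the largest $j$ with $12r\sigma d\le n$. Then $r>n/(24\sigma d)$, as required.

(b) Let $M$ be the language $L_j$ for $k=l=0$, alphabet $\{0,1\}$ and $2^j=n$, so that $\rho=2j+2$. It has $2n$ elements, of length $5j+6\le n$. Put

$$L=\{0^{\rho+1}\}\cup1^{nt}M1 .$$

Then $\|L\|>n^2t$. Extend the grammar of $M$ by start rules $S'\to0^{\rho+1}\mid Z^nS1$, where $Z$ derives $1^t$ by repeated doubling. The result has size $O(n)$ and thickness $t$.

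It suffices to show $0,0$-independence. Take premises $w_1,w_2,w_3\in L$ of (1) with $y_1\neq y_2$. If $w_1$ and $w_2$ both lie in $1^{nt}M1$, the argument of (a) applies. Otherwise they differ in their first letters and in their last letters, so $y_1=w_1$ and $y_2=w_2$. No element of $L$ is a proper substring of another. Hence $x_2=z_2=\lambda$, and the conclusion of (1) is again $w_2$. □

## 4 Learning Algorithm with Overlapping Substitutions

Fix $k$, $l$ and $h$, all known to the learner. For comparison we recall the hypothesis of $k,l$-SGL on a sample $K$. It has a nonterminal $[y]$ for each nonempty factor $y$ of $K$. Its rules are $S\to[w]$ for $w\in K$, $[xy]\to[x][y]$, $[a]\to a$, and

$$[vyu]\to[vy'u]\quad\text{if } xvyuz,\ xvy'uz\in K,\ |v|=k,\ |u|=l.$$

Here $v$ and $u$ belong to the constituent being rewritten, so a neighbouring constituent cannot use them.

We keep $v$ and $u$ outside the constituent and think of substitutions as made from left to right. The string $v$ is read from the text that is *already final*, while $u$ is read from the text that is *still to be rewritten*. That left-to-right rewriting stays context-free is classical [10], and our bookkeeping is a form of the triple construction [2]. Contexts of fixed length are also attached to constituents in the PAC learning result of [9].

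Let $F_K$ be the set of factors of $K$ of length $k$. The grammar $\hat G_K$ has a start symbol $\hat S$ and the nonterminals

$$[v,y,u;v']\qquad(|v|=k,\ |u|=l,\ y\ne\lambda,\ vyu\text{ a factor of }K,\ v'\in F_K).$$

The component $v'$ predicts the last $k$ letters of the final text once $y$ has been rewritten. The following rules are included whenever all their bracketed symbols are nonterminals.

- *Start:* $\hat S\to w$ for $w\in K$ with $|w|\le k+l$, and $\hat S\to v\,[v,y,u;v']\,u$ for $vyu\in K$.
- *Substitution:* $[v,y,u;v']\to[v,y',u;v']$ if $h(y)=h(y')$ and $xvyuz,\,xvy'uz\in K$ for some $x,z$.
- *Splitting:* $[v,y_1y_2,u;v'']\to[v,y_1,\mathrm{pre}_l(y_2u);v']\ [v',y_2,u;v'']$.
- *Letter:* $[v,a,u;\mathrm{suf}_k(va)]\to a$ for $a\in\Sigma$.

**Algorithm 1.** $k,l$-OSL (Overlapping Substitution Learner)

> **Data:** positive examples $w_1,w_2,\dots$
> **Result:** a sequence of CFGs
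> let $\hat G$ be a CFG without rules;
> **for** $n=1,2,\dots$ **do**
> &emsp;**if** $w_n\notin\mathcal L(\hat G)$ **then** let $\hat G=\hat G_K$ for $K=\{w_1,\dots,w_n\}$;
> &emsp;output $\hat G$;
> **end for**

*Example 1.* Let $k=l=1$, let $h$ be trivial, and let $K=\{abcd,\,abc,\,aec,\,ecd,\,efd\}$. The grammar of $1,1$-SGL derives $aecd$ through $[abc][d]$, but it cannot regroup this string to replace $ecd$ by $efd$. Ours derives

$$\hat S\Rightarrow a[a,bc,d;f]d\Rightarrow a[a,b,c;e][e,c,d;f]d\overset*\Rightarrow a[a,e,c;e][e,f,d;f]d\overset*\Rightarrow aefd .$$

Our main result, proved in Sections 4.1–4.3, is the following.

**Theorem 1.** *The algorithm $k,l$-OSL identifies $k,l,h$-SCFLs in the limit from positive data. Its updating time is polynomial, with degree independent of $k$, $l$, $\Sigma$ and $h$. For every target grammar $G$ it has a characteristic set $K_G$ with*

$$|K_G|\le2d^3\,|T|^2\,\sigma^{k+l}\,\|G\| .$$

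*The elements of $K_G$ have length at most $15d\|G\|\tau_G$ if $h$ is trivial, and length $O(d^3|T|^4\|G\|^2\tau_G)$ if $T$ is locally a group. In particular, for $k,l$-SCFLs,*

$$|K_G|\le2d^3\sigma^{k+l}\|G\|\qquad\text{and}\qquad\|K_G\|\le30d^4\sigma^{k+l}\|G\|^2\tau_G .$$

### 4.1 Proof That the Hypothesis Stays within the Target

**Lemma 2.** *If $K$ is a finite subset of a $k,l,h$-substitutable language $L$, then $\mathcal L(\hat G_K)\subseteq L$.*

*Proof.* Write $w\equiv w'$ if $xwz\in L\Leftrightarrow xw'z\in L$ for all $x,z$. This relation is a congruence. We show by induction on the derivation that

$$[v,y,u;v']\overset*\Rightarrow w\in\Sigma^+\quad\text{implies}\quad vyu\equiv vwu\ \text{ and }\ v'=\mathrm{suf}_k(vw).$$

This is immediate for a letter rule. If the first rule substitutes $y'$ for $y$, then Definition 2, applied in both directions, gives $vyu\equiv vy'u$. The induction hypothesis completes this case.

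Suppose that the first rule is the splitting rule displayed above and that its two children derive $w_1$ and $w_2$. Since $y_2u$ begins with $\mathrm{pre}_l(y_2u)$, the hypothesis for the first child gives $vy_1y_2u\equiv vw_1y_2u$. It also says that $vw_1$ ends with $v'$. The hypothesis for the second child therefore gives $vw_1y_2u\equiv vw_1w_2u$, together with $v''=\mathrm{suf}_k(v'w_2)=\mathrm{suf}_k(vw_1w_2)$.

It follows that every string derived from $\hat S$ is congruent to an element of $K$, and so belongs to $L$. □

### 4.2 Proof That the Hypothesis Covers the Target

Let $G=\langle\Sigma,V,P,S\rangle$ generate the target $L$. We first binarize it. In each rule $A\to X_1\cdots X_m$ with $m\ge2$, replace every terminal $a$ by a new nonterminal that rewrites to $a$. Then replace the rule by

$$A\to X_1D_2,\quad D_2\to X_2D_3,\quad\dots,\quad D_{m-1}\to X_{m-1}X_m,$$

where the $D_i$ are private to this rule (none is needed for $m=2$). The resulting grammar $G'$ has fewer than $2\|G\|$ rules, of the forms $A\to a$, $A\to B$ and $A\to BC$.

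No substitution changes the first $k$ or the last $l$ letters of a sentence. To remove those letters from constituents we use an auxiliary grammar $H$, which appears only in the analysis. Its nonterminals are the triples $\langle p,A,q\rangle$, where $A$ is a nonterminal of $G'$, $p\in\Sigma^{\le k}$ and $q\in\Sigma^{\le l}$. Its rules, with side conditions in $G'$, are

$$\begin{aligned}
\langle\lambda,A,\lambda\rangle&\to a&&\text{if }A\to a,\\
\langle p,A,q\rangle&\to\langle p,B,q\rangle&&\text{if }A\to B,\\
\langle p,A,q\rangle&\to\langle p,B,\lambda\rangle\langle\lambda,C,q\rangle&&\text{if }A\to BC,\\
\langle p_1p_2,A,q\rangle&\to\langle p_2,C,q\rangle&&\text{if }A\to BC\text{ and }B\overset*\Rightarrow p_1,\\
\langle p,A,q_1q_2\rangle&\to\langle p,B,q_1\rangle&&\text{if }A\to BC\text{ and }C\overset*\Rightarrow q_2 .
\end{aligned}$$

Induction on derivations gives

$$\mathcal L(H,\langle p,A,q\rangle)=\{\,y\in\Sigma^+\mid pyq\in\mathcal L(G',A)\,\}.\tag{2}$$

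Indeed, each rule respects the inclusion from left to right. For the converse, let $A\Rightarrow BC\overset*\Rightarrow pyq$. The boundary between the yields of $B$ and $C$ lies strictly inside $y$, or at or before its left end, or at or after its right end. The last three kinds of rules cover these three cases. The first two kinds cover derivations that begin with $A\to a$ or $A\to B$.

**Definition 3.** A pair $\langle v,u\rangle\in\Sigma^k\times\Sigma^l$ is a *frame* of $X=\langle p,A,q\rangle$ if there are terminal strings $x,z,x',z'$ such that

$$S\overset*\Rightarrow_{G'}x'Az',\qquad x'p=xv,\qquad qz'=uz .$$

We let $\chi(X,v,u)$ be one such pair $\langle x,z\rangle$ with $|xz|$ least.

In this situation $p$ is a suffix of $v$ and $q$ is a prefix of $u$. By (2), $xvyuz\in L$ for all $y\in\mathcal L(H,X)$.

**Lemma 3.** *Let $\langle v,u\rangle$ be a frame of $X$.*

1. *If $X\to Y$ is a rule of $H$, then $\langle v,u\rangle$ is a frame of $Y$.*
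2. *If $X\to YZ$ is a rule of $H$, then $\langle v,\mathrm{pre}_l(y_2u)\rangle$ is a frame of $Y$ for every $y_2\in\mathcal L(H,Z)$, and $\langle\mathrm{suf}_k(vy_1),u\rangle$ is a frame of $Z$ for every $y_1\in\mathcal L(H,Y)$.*

*Proof.* We continue the derivation of $x'Az'$ in Definition 3. For the three kinds of unit rules, the witnesses are $x'Bz'$, $x'p_1Cz'$ and $x'Bq_2z'$. For the binary rule, (2) gives the witnesses $x'By_2qz'=x'By_2uz$ and $x'py_1Cz'=xvy_1Cz'$. □

For $y\in\mathcal L(H,X)$, let $\omega_X(y)$ be the least string of $\mathcal L(H,X)$ that has the same type as $y$. We call such strings *minimal for $X$*. There are at most $|T|$ of them. Define

$$\begin{aligned}
K_X={}&\{\,a\mid X\to a\,\}\ \cup\ \{\,y\mid X\to Y,\ y\text{ minimal for }Y\,\}\\
&\cup\ \{\,y_1y_2\mid X\to YZ,\ y_1\text{ minimal for }Y,\ y_2\text{ minimal for }Z\,\},\\[2pt]
K_G={}&(L\cap\Sigma^{\le k+l})\ \cup\ \{\,xvyuz\mid\langle v,u\rangle\text{ a frame of }X,\ \chi(X,v,u)=\langle x,z\rangle,\ y\in K_X\,\}.
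\end{aligned}$$

The set $K_G$ is a finite subset of $L$. Moreover, every string that is minimal for $X$ belongs to $K_X$. For if a child of the root of its derivation tree had a non-minimal yield, replacing that yield would give a smaller string of the same type.

**Lemma 4.** *If $K_G\subseteq K$, then $L\subseteq\mathcal L(\hat G_K)$.*

*Proof.* We prove the following claim by induction on the derivation of $y$ in $H$, for all frames simultaneously.

> If $y\in\mathcal L(H,X)$, $\langle v,u\rangle$ is a frame of $X$ and $v''=\mathrm{suf}_k(vy)$, then $[v,\omega_X(y),u;v'']$ is a nonterminal of $\hat G_K$ that derives $y$.

Let $\chi(X,v,u)=\langle x,z\rangle$. It is enough to find $\bar y\in K_X$ with $h(\bar y)=h(y)$ such that $[v,\bar y,u;v'']$ is a nonterminal deriving $y$. For then $xv\omega_X(y)uz$ and $xv\bar yuz$ both lie in $K$, and a substitution rule leads from $[v,\omega_X(y),u;v'']$ to that nonterminal.

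CASE 1. The first rule is $X\to a$. Take $\bar y=a$. Since $xvauz\in K$, we have $v''\in F_K$, and the letter rule applies.

CASE 2. The first rule is $X\to Y$. Take $\bar y=\omega_Y(y)$, and use Lemma 3 and the induction hypothesis.

CASE 3. The first rule is $X\to YZ$, and $y=y_1y_2$ accordingly. Put $\bar y_1=\omega_Y(y_1)$, $\bar y_2=\omega_Z(y_2)$ and $\bar y=\bar y_1\bar y_2$. Then $\bar y\in K_X$ and $h(\bar y)=h(y)$. Put also

$$u'=\mathrm{pre}_l(\bar y_2u),\qquad v'=\mathrm{suf}_k(vy_1).$$

By Lemma 3, $\langle v,u'\rangle$ is a frame of $Y$ and $\langle v',u\rangle$ is a frame of $Z$. By induction, $[v,\bar y_1,u';v']$ and $[v',\bar y_2,u;v'']$ are nonterminals that derive $y_1$ and $y_2$. In particular $v''\in F_K$. As $v\bar yu$ is a factor of $K$, the grammar contains the splitting rule

$$[v,\bar y,u;v'']\to[v,\bar y_1,u';v']\,[v',\bar y_2,u;v''] .$$

This proves the claim.

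Now let $w\in L$. If $|w|\le k+l$, then $\hat S\to w$ is a rule. Otherwise write $w=vyu$ with $|v|=k$ and $|u|=l$, and let $X=\langle v,S,u\rangle$. Then $y\in\mathcal L(H,X)$, the pair $\langle v,u\rangle$ is a frame of $X$, and $\chi(X,v,u)=\langle\lambda,\lambda\rangle$. Thus $v\omega_X(y)u\in K$. A start rule followed by the claim derives $w$. □

By Lemmas 2 and 4, $K_G$ is a characteristic set. Identification in the limit follows. Once $K_G$ has been presented, the hypothesis either generates $L$ or misses some element of $L$. In the latter case the first missed example causes one more update, which is correct and final.

### 4.3 Polynomial Time and Data

**Lemma 5.** *An update of $k,l$-OSL takes time polynomial in $\|K\|$ and in the description of $k$, $l$ and $h$.*

*Proof.* We have $|F_K|\le\|K\|$. A splitting rule is determined by three positions in the sample and two elements of $F_K$. A substitution rule is determined by two elements of $K$, the lengths of $x$ and $z$, and one element of $F_K$. The other rules are fewer. There are thus $O(\|K\|^5)$ candidates, each checked by string comparisons and multiplications in $T$. Testing whether $w_n\in\mathcal L(\hat G)$ is context-free parsing. □

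**Lemma 6.** $|K_G|\le2d^3|T|^2\sigma^{k+l}\|G\|$.

*Proof.* Fix $\langle v,u\rangle$ and a rule of $G'$. There are $(k+1)(l+1)\le d^2$ ways to choose a suffix $p$ of $v$ and a prefix $q$ of $u$. For each choice, the rule gives rise to at most $1+k+l=d$ rules of $H$. Each of these contributes at most $|T|^2$ strings. Finally, $G'$ has at most $2\|G\|-1$ rules, and $L$ has at most $d\sigma^{k+l}$ elements of length at most $k+l$. □

To bound lengths, we shorten derivations while preserving a few chosen symbols.

**Lemma 7.** *Let $A\overset*\Rightarrow_{G'}g_0s_1g_1\cdots s_mg_m$, where $m\ge1$, each $s_i$ is a terminal or a nonterminal, and $g_i\in\Sigma^*$. Then $A$ derives a string $g_0's_1g_1'\cdots s_mg_m'$ of length at most $5m\|G\|\tau_G$, where $g_i'\in\Sigma^*$ and $g_i'=\lambda$ whenever $g_i=\lambda$.*

*Proof.* Among the derivation trees of strings of the required form, choose one with shortest yield, and subject to that with fewest nodes. The leaves $s_1,\dots,s_m$ and their ancestors form a tree with $m-1$ branching nodes. Partition it into $2m-1$ downward paths, each ending at a branching node or at some $s_i$.

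No label repeats on such a path, since cutting out the part between two repetitions would delete only letters of the $g_i'$. Likewise, every subtree hanging off these paths has a shortest yield for its label.

Cut one of the paths at the nodes labelled by nonterminals of $G$. Each piece runs inside the binarization of a single rule $B\to\beta$ of $G$. The subtrees hanging off it stand for disjoint parts of $\beta$, so they yield at most $|\beta|\tau_G$ letters together. Every piece except possibly the first begins at the left-hand side of its rule, so those pieces use distinct rules. Hence at most $2\|G\|\tau_G$ letters hang off the path. The whole yield has length at most $m+2(2m-1)\|G\|\tau_G\le5m\|G\|\tau_G$. □

The next lemma is needed only for nontrivial typings.

**Lemma 8.** *Let $T$ be locally a group and $N=|T|$. Suppose that a grammar has $n$ nonterminals, each deriving some terminal string of length at most $\tau$, and that its rules have the forms $A\to a$, $A\to B$ and $A\to BC$. If a nonterminal derives a string of type $t$, then it derives one of length at most $12N^4n\tau$.*

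*Proof.* We begin with a standard property of these semigroups:

$$h(g)\in T\,h(xg)\qquad\text{for all }x,g\in\Sigma^*\text{ with }|g|>N.\tag{3}$$

Two nonempty prefixes of $g$ have the same type, so $g=g_1g_2g_3$ with $g_1,g_2\neq\lambda$ and $h(g_1)=h(g_1g_2)$. Let $e$ be the idempotent power of $h(g_2)$. Then $h(g)=h(g_1)\,e\,h(g_3)$, where the last factor is omitted if $g_3=\lambda$. If $c$ is the inverse of $e\,h(xg_1)\,e$ in $eTe$, then $h(g_1)\,c\,e\,h(xg)=h(g)$. This proves (3).

Let $w$ be a shortest string of type $t$ derived from the given nonterminal, and take a derivation tree of $w$ with fewest nodes. Call a node *heavy* if its yield is longer than $\tau$. Put $M=(N^2+1)(N+2)$. We claim that there are no $M$ heavy nodes with pairwise disjoint subtrees.

Suppose there are. Divide them from left to right into $m=N^2+1$ groups of $N+2$ nodes, and let $y_i$ be the yield of the first node of the $i$th group. Then

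$$w=g_0y_1g_1\cdots y_mg_m,\qquad |g_i|>N\text{ for }i\ge1 .$$

Let $y_i'$ be a shortest string derived from the label of that node, so that $|y_i'|<|y_i|$. For $1\le i\le m$ put

$$P_i=h(g_0y_1g_1\cdots y_ig_i),\qquad Q_i=h(g_0y_1'g_1\cdots y_i'g_i).$$

There are $i<j$ with $P_i=P_j$ and $Q_i=Q_j$. For $\delta=h(y_{i+1}'g_{i+1}\cdots y_j'g_j)$ we have $Q_i\delta=Q_i$. By (3), $P_i\in T\,h(g_i)\subseteq TQ_i$, and therefore $P_i\delta=P_i=P_j$. So replacing $y_{i+1},\dots,y_j$ by $y_{i+1}',\dots,y_j'$ shortens $w$ and preserves its type. This contradiction proves the claim.

If the root is not heavy, we are done. Otherwise the heavy nodes form a tree with fewer than $M$ leaves. No two nodes on a branch have both the same label and the same type of yield, by the choice of $w$ and of the tree. There are thus at most $MnN$ heavy nodes. The string $w$ is the concatenation of the yields of their non-heavy children, so $|w|\le2MnN\tau\le12N^4n\tau$. □

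**Lemma 9.** *The elements of $K_G$ satisfy the length bounds of Theorem 1.*

*Proof.* Put $\Lambda=5d\|G\|\tau_G$, and let $X=\langle p,A,q\rangle$ have a frame $\langle v,u\rangle$. Apply Lemma 7 to the derivation $S\overset*\Rightarrow x'Az'$ of Definition 3. Preserve $A$, the last $k-|p|$ letters of $x'$ and the first $l-|q|$ letters of $z'$. These are $d-|pq|$ adjacent symbols, and they remain adjacent. Hence $\chi(X,v,u)=\langle x,z\rangle$ satisfies

$$|xvuz|\le5(d-|pq|)\|G\|\tau_G+|pq|\le\Lambda .$$

Next let $\langle p,A,q\rangle$ be any nonterminal of $H$ that derives some $y\in\Sigma^+$. Apply Lemma 7 to $A\overset*\Rightarrow pyq$, preserving the letters of $p$ and $q$ and the first letter of $y$. By (2), this nonterminal derives a string of length at most $\Lambda$.

An element of $K_X$ is a letter or a product of at most two minimal strings. If $h$ is trivial, minimal strings are shortest strings, so every element of $K_G$ has length at most $3\Lambda$.

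In general, a nonterminal reachable from $\langle p,A,q\rangle$ has the form $\langle p',B,q'\rangle$, with $p'$ a suffix of $p$ and $q'$ a prefix of $q$. There are at most $2d^2\|G\|$ of these. Discard those that derive no terminal string. If $T$ is locally a group, Lemma 8 bounds the length of every minimal string by $24|T|^4d^2\|G\|\Lambda$, which gives the second bound. □

This completes the proof of Theorem 1. In its bounds, $\sigma$ may be taken to count only the letters that occur in $G$. For fixed $k$ and $l$, the cardinality for $k,l$-SCFLs is therefore $O(\|G\|^{k+l+1})$.

### 4.4 Proof That Less Data Does Not Suffice

**Theorem 2.** *Let $\sigma\ge2$, and let $\mathcal A$ be any map, efficient or not, for which all $k,l$-SCFLs over $\Sigma$ have characteristic sets.*

*(a) For every $n\ge24d\sigma$, there is a $k,l$-SCFL with a grammar of size at most $n$ whose characteristic sets all have more than $\sigma^{k+l}n/(24d)$ elements.*

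*(b) For all powers of two $n,t$ with $32\le n\le t\le2^n$, there is a $k,l$-SCFL with a grammar of size $O(n)$ and thickness $t$ whose characteristic sets all have size greater than $n^2t$.*

*Proof.* By Lemma 1, the only characteristic set of a language in Proposition 1 is the language itself. □

Thus the worst-case cardinality is $\Theta(\sigma^{k+l}\|G\|)$ for fixed $k$ and $l$. When $\Sigma$ is fixed too, the worst-case size is $\Theta(\|G\|^2\tau_G)$.

We next show that $k,l$-SGL does not attain the optimal cardinality when $k+l\ge2$. The result also applies to the construction of [7] for the prefix–suffix typing, which is noted there to agree with $k,l$-SGL.

**Theorem 3.** *Fix $k,l$ with $k+l\ge1$. For infinitely many $\sigma$, there is a $0,0$-SCFL $L$ over $\sigma$ letters, with a grammar of size $O(\sigma)$, such that the grammar built by $k,l$-SGL from $K\subseteq L$ generates $L$ only if $|K|\ge\sigma^{2(k+l)-o(1)}$.*

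*Proof.* Let $s=2^j$ and $m=(k+l)(2j+1)$. A letter is a triple $(i,c,b)$ consisting of a *position* $1\le i\le4m$, a *colour* $1\le c\le s$ and a *bit* $b$. Thus $\sigma=8ms$. Let $L$ consist of the strings

$$(1,c_1,b_1)\cdots(4m,c_{4m},b_{4m})$$

in which $b_1\cdots b_{2m}$ and $b_{2m+1}\cdots b_{4m}$ are palindromes. Positions matched by the palindromes are called *partners*. One nonterminal for each pair $(i,b)$, together with $O(m)$ rules for the two palindromes, gives a grammar of size $O(\sigma)$.

A nonempty factor of $L$ occupies an interval of positions. Call its bit at a position *exposed* if the partner of that position lies outside the interval. Two factors with a common context have the same interval and the same exposed bits, and these data determine all their contexts. Hence $L$ is $0,0$-substitutable.

Suppose that $[y]$ derives a terminal string $y'$ in the grammar of $k,l$-SGL. Then $y$ and $y'$ have the same interval, the same exposed bits, the same first $\min\{k,|y|\}$ letters and the same last $\min\{l,|y|\}$ letters. This follows by induction: unit rules preserve these data, and the data of $y_1y_2$ are determined by those of $y_1$ and $y_2$.

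Take a derivation tree of $w\in L$, and consider the lowest node whose interval contains both $m+1$ and $3m$. It uses a rule $[y_1y_2]\to[y_1][y_2]$, with intervals $I_1\ni m+1$ and $I_2\ni3m$. The string $y_1y_2$ is a substring of some $w'\in K$. There are three cases.

- If $|I_1|,|I_2|\ge k+l$, then $w$ and $w'$ have the same colours at $2(k+l)$ positions determined by $I_1$ and $I_2$.
- If $|I_1|<k+l$, then $I_2$ contains $m+k+l+1,\dots,2m$ and none of their partners. So $w$ and $w'$ agree on these $2(k+l)j$ independent bits.
- If $|I_2|<k+l$, the same holds for the positions $2m+1,\dots,3m-k-l$ in $I_1$.

In each case the triple $(w',I_1,I_2)$ accounts for at most a fraction $s^{-2(k+l)}$ of $L$. There are at most $(4m)^3|K|$ triples. Therefore $|K|\ge s^{2(k+l)}/(4m)^3$, and $m=O(\log\sigma)$. □

Finally, the hypothesis on $T$ in Theorem 1 cannot be weakened. The example below adapts Kuriyama's semilattice lower bound [7, Proposition 6.4]. The new part of the equivalence is the sufficiency.

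**Corollary 1.** *Fix $k$, $l$ and a finite semigroup $T$. The following are equivalent.*

1. *$T$ is locally a group.*
2. *There is a polynomial $\pi$ such that, for every alphabet $\Sigma$ and every typing $h:\Sigma^+\to T$, some algorithm has a characteristic set of size at most $\pi(\|G\|\tau_G)$ for every reduced grammar $G$ of a $k,l,h$-SCFL.*

*Proof.* Theorem 1 shows that 1 implies 2. Conversely, suppose that some $eTe$ is not a group. Being a finite monoid, it contains an idempotent $f\ne e$, and $ef=fe=f$.

Take letters $a$, $\triangleleft$, $\triangleright$ and $c_1,\dots,c_n$. Put $t_0=a$ and $t_i={\triangleleft}\,t_{i-1}t_{i-1}\,{\triangleright}$. Let the homomorphism $\varphi$ send $c_i$ to $t_i$ and fix the other letters, and let $L=\varphi^{-1}(t_n)$. For $i\ge1$, every occurrence of $t_i$ in $t_n$ is delimited by a matching pair of brackets. So $L$ is generated from $A_n$ by

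$$A_0\to a,\qquad A_i\to{\triangleleft}\,A_{i-1}A_{i-1}\,{\triangleright}\mid c_i .$$

This grammar has size $O(n)$ and thickness 1. Factors with a common context have the same image under $\varphi$, so $L$ is $0,0$-substitutable.

Give the letters $c_i$ type $f$ and all other letters type $e$. Then $t_n$ is the only element of $L$ of type $e$. Replacing a substring by one of the same type preserves the type of the whole string, so $L-\{t_n\}$ is also a $k,l,h$-SCFL. By Lemma 1, every characteristic set of $L$ contains $t_n$, whose length is at least $2^n$. □

## 5 Discussion

We have determined, up to a constant factor for fixed $k$ and $l$, how many positive examples are needed to identify a $k,l$-SCFL, and we have shown that a polynomial-time learner attains this number. The saving comes from the splitting rule. It joins two constituents without requiring that the final letters on both sides of their boundary have been seen together. The price is a somewhat larger hypothesis grammar.

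When $k$ and $l$ grow, our upper and lower bounds on the cardinality differ by a factor $O(d^4)$. The factor $d^3$ in the upper bound comes from constituents that overlap the two ends of the sentence, and we do not know whether it can be removed. We also do not claim that the dependence on $|T|$ is optimal. Corollary 1 classifies semigroups, and leaves open the classification of individual typings over a fixed alphabet.

As with the learners of [7, 12], the characteristic set guarantees that every later reconstruction is correct, so Algorithm 1 may need one further counterexample after that set has appeared. It would be interesting to know whether a polynomial-time learner can be both correct and stable from the moment a set of polynomial size has been presented.
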